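# The Expansion Degree Needed for Formal Uncertainty Propagation in Sparse Polynomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a polynomial ODE on the unit cube, tangent to its faces and started from the uniform distribution. The probability that the state lies in a box at time $\tau$ is a value of a scalar *volume function*, whose derivatives at time zero can be computed exactly. This paper asks how many of these derivatives determine the probability within a factor of two in dimension $n$.

We treat boxes with sides at most $\delta$, and models with degree at most $d$ in each variable, at most $\Delta$ neighbors per coordinate, and Lipschitz constant $L$ in the $\ell^1$ and $\ell^\infty$ norms. For fixed parameters with $d\ge5$ and $\Delta\ge3$, the worst-case answer changes from $\Theta(\log n)$ to $\Theta(n)$ at time $L^{-1}(\log(1/\delta)\pm O(1))$. Before this window, two-sided bounds with relative error $\varepsilon$ are computable in deterministic time polynomial in $n/\varepsilon$, however rare the event. After it, approximation within a factor $e^n$ is NP-hard. If the box constrains only $k$ coordinates, $O(k)$ derivatives suffice at every fixed horizon, independently of $n$.

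## 1 Introduction

Safety analysis of a dynamical system often requires the probability that an uncertain state lies in a given region at a future time. In a system with many components, this probability can be exponentially small in the dimension. Plain sampling then never observes the event, and an additive error bound says little. A useful certificate must control the relative error.

Amorese and Lahijanian [1] map the initial distribution to the uniform distribution on a cube and learn a polynomial vector field there. The probability becomes the volume of a control mass transported backward in time. Its time derivatives are integrals of explicit polynomials over a box, so they carry no spatial approximation error. However, the polynomial for the $m$-th derivative takes $O((md)^n)$ memory, and the choice of the expansion degree $m$ is examined only experimentally. This raises the question: *how many derivatives of the volume function does a certificate need, and how does that number depend on the dimension, the horizon, and the box?*

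Polynomial optimization also gives formal bounds for uncertain ODEs [8], but does not address this question. The closest results concern partition functions. Barvinok's interpolation method [2] evaluates a function without complex zeros from logarithmically many derivatives. Patel and Regts [14] compute such derivatives in polynomial time on bounded-degree graphs. High-dimensional integrals have been treated by interpolation [3, 4] and by correlation decay [12], for log-integrands that are sums of weak terms in few variables. Here the log-integrand is the log-Jacobian of a flow. Its terms can depend on every coordinate, with sensitivities that grow exponentially in time.

For quantum spin systems, Wild and Alhambra [16] expand in time. They approximate the Loschmidt echo to relative error up to a small constant time, and local observables to additive error at every fixed time. Complexity transitions in time also occur in boson sampling [9]. Our upper bounds follow the strategy of [2, 14, 16]. The new estimates are a zero-free region whose length has the optimal leading constant, and a growth bound for local events that is relative to their probability.

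Our lower bounds adapt two ideas. Parity constraints can hide global structure from local tests [6, 13], and conditioning a stochastic spin system on its final state can induce a phase transition in its initial state [15]. We know of no earlier result that determines the order of the required expansion degree.

For sparse Lipschitz polynomial models (Definition 1) with fixed parameters and horizon, the contributions are:

i. a polynomial-time certificate from $O(\log n)$ derivatives, for boxes with sides at most $\delta$, when $\delta(e^{L\tau}-1)$ is below a constant;

ii. a certificate from $O(k)$ derivatives at every horizon, for events on $k$ coordinates;

iii. unconditional lower bounds for $d\ge5$ and $\Delta\ge3$, of order $\log n$ at every positive horizon and of order $n$ when $\delta(e^{L\tau}-1)$ is above a larger constant; and

iv. NP-hardness in the latter case.

### 1.1 Notation

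Points are written in bold, and $Q=[0,1]^n$. The set $Q_r\subset\mathbb C^n$ consists of the points within $\ell^\infty$ distance $r$ of $Q$. For a horizon $\tau>0$, let
$$U_\sigma=\{t\in\mathbb C:\operatorname{dist}(t,[0,\tau])<\sigma\}.$$
In computational statements, all data are rational and graphs are given by adjacency lists.

## 2 Problem Formulation

We work in the transformed coordinates of [1]. The state obeys $\dot{\mathbf u}=\hat f(\mathbf u)$, and the initial state is uniform on $Q$.

**Definition 1 (Sparse Model).** A real vector field $\hat f$ is a *$(d,\Delta,L)$-model* if:

- (M1) each $\hat f_i$ is a polynomial of degree at most $d$ in each variable, and vanishes when $u_i\in\{0,1\}$;
- (M2) there is a graph on $\{1,\dots,n\}$ of maximum degree at most $\Delta$ such that $\hat f_i$ depends only on the coordinates in $\mathcal N_i$, the set consisting of $i$ and its neighbors;
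- (M3) on $Q$, every row and every column of the Jacobian $D\hat f$ has absolute sum at most $L$.

A *box* $R\subseteq Q$ is a product of closed intervals of positive length. Its *width* is its longest side. A coordinate is *constrained* if its interval is not $[0,1]$. Let $K$ be the set of constrained coordinates, and assume $k=|K|\ge1$.

Put $g=-\hat f$, let $\varphi_t$ be the flow of $g$, and let $J_t=\det D\varphi_t$. By (M1), the flow preserves $Q$, its interior, and its faces. The probability that the state lies in $R$ at time $t$ is the volume function
$$V(t)=\operatorname{Vol}(\varphi_t(R))=\int_RJ_t(\mathbf u)\,d\mathbf u .$$
This is $V_\Omega(\tau-t;\tau)$ in the notation of [1]. By Lemma 1 of [1],
$$v_j:=V^{(j)}(0)=(-1)^j\int_R\Gamma_j\,d\mathbf u,\qquad \Gamma_0=1,\quad\Gamma_j=\nabla\cdot(\Gamma_{j-1}\hat f).\tag{1}$$
In particular, $v_0=\operatorname{Vol}(R)$.

**Definition 2 (Required Expansion Degree).** Fix $d,\Delta$, $L>0$, $\tau>0$, and $\delta\in(0,1]$. Let $m^\star(n)$ be the least $m$ with the following property. For every box of width at most $\delta$, any two $(d,\Delta,L)$-models on $Q$ with the same $v_0,\dots,v_m$ have values $V(\tau)$ within a factor of two of each other.

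Thus $m^\star$ limits every procedure that sees the model only through the numbers (1), including Taylor polynomials and Padé approximants.

**Problem 1.**

1. Determine the growth of $m^\star(n)$.
2. Given a model, a box, and $\varepsilon\in(0,1]$, efficiently compute an *$\varepsilon$-certificate*, that is, numbers satisfying $\underline P\le V(\tau)\le\bar P\le(1+\varepsilon)\underline P$.

Rescaling time replaces $(L,\tau)$ by $(1,L\tau)$. We therefore take $L=1$ in Sections 3–5.

## 3 Uncertainty Propagation in Complex Time

This section extends $V$ to complex neighborhoods of $[0,\tau]$ that do not shrink as $n$ grows.

### 3.1 Deformation of the Control Mass

We need a norm that records both how much one coordinate is influenced and how much influence it exerts. Fix $\rho\in(0,1]$. For a power series $F(\boldsymbol\xi)=\sum_\alpha F_\alpha\boldsymbol\xi^\alpha$ in $n$ variables, define
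$$\|F\|=\sum_\alpha|F_\alpha|\rho^{|\alpha|},\qquad [F]_j=\sum_\alpha\alpha_j|F_\alpha|\rho^{|\alpha|}.$$
These satisfy $\|FG\|\le\|F\|\|G\|$ and $[FG]_j\le[F]_j\|G\|+\|F\|[G]_j$. For an $n$-tuple $\mathbf y$ of series, put
$$\|\mathbf y\|_*=\max\Big\{\max_i\|y_i\|,\ \max_j\sum_i[y_i]_j\Big\}.$$
The tuples of finite norm form a Banach space, and the identity tuple $\boldsymbol\xi$ has norm $\rho$. A constant matrix whose absolute row and column sums are at most 1 does not increase this norm.

Let $q=(\partial_1g_1,\dots,\partial_ng_n)$. There is a constant $B=B(d,\Delta)\ge1$ such that, for $\mathbf z\in Q_1$ and $w=\|\mathbf y\|_*\le5$,
$$\begin{aligned}
\|g(\mathbf z)\|_\infty,\ \|q(\mathbf z)\|_\infty&\le B,\\
\|g(\mathbf z+\mathbf y)-g(\mathbf z)\|_*,\ \|q(\mathbf z+\mathbf y)-q(\mathbf z)\|_*&\le Bw,\\
\|g(\mathbf z+\mathbf y)-g(\mathbf z)-Dg(\mathbf z)\mathbf y\|_*&\le Bw^2 .
\end{aligned}\tag{2}$$

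To see this, note that (M1) and (M3) give $|g_i|\le1$ on $Q$. Each $g_i$ has bounded degree and at most $\Delta+1$ variables. By equivalence of norms in finite dimension, the Taylor coefficients of $g_i$ and $q_i$ at points of $Q_1$ are bounded in terms of $d$ and $\Delta$. A monomial $P$ of degree $a\ge1$ in $(y_l)_{l\in\mathcal N_i}$ satisfies
$$\|P\|\le w^a,\qquad [P]_j\le aw^{a-1}\sum_{l\in\mathcal N_i}[y_l]_j .$$
Each $l$ belongs to at most $\Delta+1$ of the sets $\mathcal N_i$, so summing over $i$ proves (2).

From now on, set
$$c=\frac1{16B},\qquad\sigma_0=\frac1{40B}.$$

**Lemma 1.** *Let $\mathbf u\in Q$, and let $\rho\in(0,1]$ satisfy $\rho(e^\tau-1)\le c$. For $\|\boldsymbol\xi\|_\infty\le\rho$, the Jacobian extends holomorphically to $t\in U_{\sigma_0}$ in the form*
$$J_t(\mathbf u+\boldsymbol\xi)=J_t(\mathbf u)\,e^{H_t(\boldsymbol\xi)}.$$
*Here $0<|J_t(\mathbf u)|\le e^{B(\tau+\sigma_0)n}$, and $H_t$ is a power series with $H_t(\mathbf 0)=0$ and $[H_t]_j\le1/4$ for every $j$.*

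*Proof.* Consider the polynomial differential equation
$$\dot{\mathbf z}=g(\mathbf z),\qquad\dot{\mathbf y}=g(\mathbf z+\mathbf y)-g(\mathbf z),\qquad\mathbf z(0)=\mathbf u,\quad\mathbf y(0)=\boldsymbol\xi,$$
with $\mathbf y$ in the Banach space above. Evaluating the series shows that $\mathbf z+\mathbf y=\varphi_t(\mathbf u+\boldsymbol\xi)$.

For real $t$ we have $\mathbf z(t)\in Q$. While $w(t)=\|\mathbf y(t)\|_*\le5$, condition (M3) and (2) give
$$w(t)\le\rho+\int_0^t(w+Bw^2)\,ds .$$
Comparison with the corresponding scalar equation yields, for $t\le\tau$,
$$w(t)\le\frac{\rho e^t}{1-B\rho(e^t-1)}\le2\rho e^t\le4 .$$
Hence the solution exists on all of $[0,\tau]$, and $\int_0^\tau w\le2c$.

Now fix $s\in[0,\tau]$. On the unit ball around $(\mathbf z(s),\mathbf y(s))$, the right-hand side has norm at most $5B$. The solution therefore extends holomorphically to $|t-s|<1/(5B)$, with $\mathbf z\in Q_1$ and $w\le5$. These extensions agree on overlaps and cover $U_{\sigma_0}$.

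Liouville's formula gives the stated factorization with
$$J_t(\mathbf u)=\exp\int_0^t\sum_iq_i(\mathbf z),\qquad H_t=\int_0^t\sum_i\big(q_i(\mathbf z+\mathbf y)-q_i(\mathbf z)\big).$$
Integrate along $[0,\tau]$ to the point nearest $t$, and then along a segment of length less than $\sigma_0$. By (2), this gives the bound on $J_t(\mathbf u)$ and
$$[H_t]_j\le B(2c+5\sigma_0)=\tfrac14.\qquad\square$$

The nonlinear terms affect only the constant $c$, while the exponential rate is exactly the Lipschitz constant. We will also use the following consequence:
$$|H_t(\boldsymbol\xi)|\le|S|/4\quad\text{if }\boldsymbol\xi\text{ is supported on }S\text{ and }\|\boldsymbol\xi\|_\infty\le\rho.\tag{3}$$

### 3.2 Zeros of the Volume Function

The next lemma is a high-temperature criterion of a standard type. We include an inductive proof in the manner of Dobrushin [10].

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent. For each nonempty $S\subseteq\{1,\dots,n\}$, let $H_S$ be a bounded measurable complex function of $(\xi_i)_{i\in S}$. If $\sum_{S\ni j}2^{|S|}\sup|H_S|\le1/4$ for every $j$, then $\mathbb E\exp\sum_SH_S\ne0$.*

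*Proof.* Write $Z_I[F]=\mathbb E[F\exp\sum_{S\subseteq I}H_S]$ and $Z_I=Z_I[1]$. We show by induction on $|I|$ that $Z_I\ne0$ and
$$|Z_I[F]|\le2^{|T\cap I|}\sup|F|\,|Z_I|\tag{4}$$
for every bounded $F$ that depends only on the coordinates in $T$. The case $I=\emptyset$ is immediate.

Take $j\in I$ and put $I'=I\setminus\{j\}$. Expand $\exp\sum_{j\in S\subseteq I}H_S$ as a power series, and apply (4) for $I'$ to each term. This gives
$$|Z_I[F]|\le e^{1/4}2^{|T\cap I'|}\sup|F|\,|Z_{I'}|,\qquad|Z_I-Z_{I'}|\le(e^{1/4}-1)|Z_{I'}|.$$
Since $e^{1/4}<4/3$, we get $|Z_I|\ge\frac23|Z_{I'}|>0$. If $T$ meets $I$, choosing $j\in T\cap I$ proves (4). Otherwise (4) follows from independence. $\square$

**Theorem 3.** *Suppose $R$ has width at most $\delta\le1$ and $\delta(e^\tau-1)\le c$. Then $V$ is holomorphic on $U_{\sigma_0}$, and there*
$$0<|V(t)|\le e^{B(\tau+1)n}v_0 .$$

*Proof.* Apply Lemma 1 at the center $\mathbf u$ of $R$, with $\rho=\delta$. Then
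$$V(t)=v_0\,J_t(\mathbf u)\,\mathbb Ee^{H_t(\boldsymbol\xi)},$$
where $\boldsymbol\xi$ is uniform on $R-\mathbf u$. The right-hand side is holomorphic on $U_{\sigma_0}$, and Lemma 1 and (3) give the upper bound.

Let $H_S$ collect the monomials of $H_t$ whose set of variables is exactly $S$. The $\xi_i$ are independent and satisfy $|\xi_i|\le\rho/2$. Therefore
$$\sum_{S\ni j}2^{|S|}\sup|H_S|\le[H_t]_j\le\tfrac14,$$
and Lemma 2 shows that $V(t)\ne0$. $\square$

### 3.3 Growth at Arbitrary Horizons

For longer horizons we no longer exclude zeros. We can still bound $V$ relative to $v_0$, at a cost that involves only the constrained coordinates. Set
$$\rho=\min\Big\{\frac18,\frac c{e^\tau-1}\Big\},\qquad\sigma_1=\frac\rho B,\qquad A=1+\frac1\rho .$$

**Theorem 4.** *For every $\tau>0$ and every box with $k$ constrained coordinates, $V$ is holomorphic on $U_{\sigma_1}$, with $|V(t)|\le e^{Ak}v_0$ there. Moreover, $V(\tau)\ge e^{-Ak}v_0$.*

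*Proof.* First take a real time $s\in[0,\tau]$. Two points of $Q$ that differ only in $K$ can be joined by $\lceil1/\rho\rceil$ steps of $\ell^\infty$ length at most $\rho$. By (3), their values of $\log J_s$ differ by at most $k/\rho$. Hence the marginal of the probability density $J_s$ on $[0,1]^K$ varies by a factor of at most $e^{k/\rho}$. It integrates to 1, so
$$e^{-k/\rho}v_0\le V(s)\le e^{k/\rho}v_0.\tag{5}$$

Next let $\zeta\in\mathbb C$ with $|\zeta|<\sigma_1$. By (2), the displacement $G_\zeta=\varphi_{-\zeta}-\mathrm{id}$ is holomorphic on $Q_{1/2}$, with $\|G_\zeta\|_\infty\le B|\zeta|<\rho$. By Cauchy's estimate, its derivative has $\ell^\infty$ operator norm at most $4\rho\le1/2$ on the convex set $Q_{1/4}$.

Let $\Pi$ be the projection onto the coordinates in $K$, and put $\Psi_\zeta=\mathrm{id}+\Pi G_\zeta$. For $\mathbf u\in Q$, the map $\mathbf x\mapsto\mathbf u-\Pi G_\zeta(\mathbf x)$ is a contraction of $Q_{1/4}$. Thus $\Psi_\zeta(\mathbf x)=\mathbf u$ has a unique solution $\chi_\zeta(\mathbf u)\in Q_{1/4}$, which is holomorphic in $\zeta$. The difference $\chi_\zeta(\mathbf u)-\mathbf u$ is supported on $K$ and has norm less than $\rho$. Also $|\det D\Psi_\zeta|\ge2^{-k}$, because $\Pi DG_\zeta$ has rank at most $k$ and spectral radius at most $1/2$.

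For real $\zeta$, the map $\Psi_\zeta$ takes its $K$-coordinates from $\varphi_{-\zeta}$ and leaves the others unchanged. It is injective on $Q$ and has positive Jacobian. It sends the interior of $Q$ into the interior, and the boundary into the boundary. The image of the interior is therefore both open and closed in the interior, so $\Psi_\zeta$ is a bijection of $Q$.

Membership in $R$ depends only on the $K$-coordinates, so $\Psi_\zeta$ maps $\varphi_\zeta(R)$ onto $R$. Changing variables gives
$$V(s+\zeta)=\int_{\varphi_\zeta(R)}J_s=\int_R\frac{J_s(\chi_\zeta(\mathbf u))}{\det D\Psi_\zeta(\chi_\zeta(\mathbf u))}\,d\mathbf u .$$
The last expression is holomorphic for $|\zeta|<\sigma_1$. By (3), its modulus is at most $(2e^{1/4})^kV(s)\le e^kV(s)$. The extensions for different $s$ agree on the real axis, and hence on overlaps. Combining this with (5) completes the proof. $\square$

## 4 Computing a Certificate

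The regions in Theorems 3 and 4 need not contain the disk of radius $\tau$. We therefore change the time variable before truncating, as in [2, Section 2.2] and [16].

**Lemma 5.** *Let $F$ be holomorphic on $U_\sigma$, with $F(0)=0$ and $\operatorname{Re}F\le M$. Put $\lambda=\frac12e^{-2\tau/\sigma}$, and let $F_m$ be the degree-$m$ Taylor polynomial at $z=0$ of $F(-\frac\sigma2\log(1-z))$. Then $F_m$ is determined by $F'(0),\dots,F^{(m)}(0)$, and*
$$|F(\tau)-F_m(1-2\lambda)|\le2M\lambda^{-1}e^{-\lambda m}.\tag{6}$$

*Proof.* The map $t(z)=-\frac\sigma2\log(1-z)$ fixes $0$, which gives the first claim. It sends $1-2\lambda$ to $\tau$. For $|z|\le1-\lambda$, its real part is within $\frac\sigma2\log2$ of $[0,\tau]$, and its imaginary part has modulus at most $\pi\sigma/4$. Thus $t(z)\in U_\sigma$.

By Carathéodory's inequality, the $j$-th Taylor coefficient of $F(t(z))$ has modulus at most $2M(1-\lambda)^{-j}$. Since $1-2\lambda\le(1-\lambda)^2$, the error is at most $2M\sum_{j>m}(1-\lambda)^j$. $\square$

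The derivatives can be obtained without storing $\Gamma_j$ in all $n$ variables. We use the connected-set technique of [14].

**Lemma 6.** *For fixed $d$ and $\Delta$, the numbers $v_0,\dots,v_m$ can be computed exactly with $k\,2^{O(m)}$ arithmetic operations. The bit lengths are polynomial in this count and in the bit length of the input numbers.*

*Proof.* Replace each $g_i$ by $\nu_ig_i$. Let $\kappa_j(\boldsymbol\nu)$ be the $j$-th derivative at zero of the resulting $\log(V/v_0)$. By (1), it is a homogeneous polynomial of degree $j$ in $\boldsymbol\nu$. The coefficients of its monomials with support exactly $S$ sum to
$$\kappa_j^S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\kappa_j(\mathbf 1_{S'}),$$
and the required derivative is $\sum_S\kappa_j^S$.

Call $S$ *linked* if it is connected when vertices at graph distance at most two are joined. The term $\kappa_j^S$ vanishes in each of three cases.

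- If $|S|>j$, there is no such monomial.
- If $S\cap K=\emptyset$, every field with $\boldsymbol\nu$ supported on $S$ preserves $R$.
- If $S$ is not linked, every such field splits into two parts involving disjoint coordinates. Then $V/v_0$ factors, and its logarithm has no mixed monomials.

Each remaining set is traced by a walk of length at most $2m$ that starts in $K$, in a graph of degree at most $\Delta^2$. These sets can be listed in $k\,2^{O(m)}$ steps.

For $|S'|\le m$ and $j\le m$, the recursion (1) with $\boldsymbol\nu=\mathbf 1_{S'}$ involves at most $(\Delta+1)m$ variables and total degree at most $d(\Delta+1)m$. There are at most $2^{(d+1)(\Delta+1)m}$ such monomials, and each is integrated directly. Taking a formal logarithm gives $\kappa_j(\mathbf 1_{S'})$, whose bit length is polynomial in $m$ and that of the inputs. Summation and a formal exponential give $v_j/v_0$. $\square$

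> **Algorithm 1: Certificate from the Volume Derivatives**
>
> **Input:** model, box, horizon $\tau$, accuracy $\varepsilon$, and a mode.
>
> 1. In *logarithmic mode*, set $F=\log(V/v_0)$, $\sigma=\sigma_0$, $M=B(\tau+1)n$, and $\varepsilon'=\varepsilon/8$.
> 2. In *direct mode*, set $F=V/v_0-1$, $\sigma=\sigma_1$, $M=e^{Ak}$, and $\varepsilon'=\varepsilon e^{-Ak}/8$.
> 3. Choose the least $m$ for which the right-hand side of (6) is at most $\varepsilon'$.
> 4. Compute $v_0,\dots,v_m$ by Lemma 6, and then $F_m(1-2\lambda)$.
>
> **Output:** the bounds on $V(\tau)$ implied by $|F(\tau)-F_m(1-2\lambda)|\le\varepsilon'$.

**Theorem 7.** *Fix $d,\Delta,\tau$, and consider $(d,\Delta,1)$-models.*

*(a) If $R$ has width at most $\delta\le1$ and $\delta(e^\tau-1)\le c$, logarithmic mode returns an $\varepsilon$-certificate with*
$$m\le e^{O(1+\tau)}\log(2n/\varepsilon),$$
*where the implied constant depends only on $d$ and $\Delta$. It runs in time polynomial in the input size and $1/\varepsilon$.*

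*(b) For every box, direct mode returns an $\varepsilon$-certificate with $m=O(k+\log(1/\varepsilon))$, using $2^{O(k)}\varepsilon^{-O(1)}$ arithmetic operations. These constants depend only on $d,\Delta,\tau$.*

*Proof.* In (a), Theorem 3 and the convexity of $U_{\sigma_0}$ give a holomorphic logarithm $F$ with $\operatorname{Re}F\le M$. It is real on $[0,\tau]$. By Lemma 5, the output encloses $V(\tau)$, and $\bar P/\underline P=e^{\varepsilon/4}$.

In (b), Theorem 4 gives $\operatorname{Re}F\le M$ and $\varepsilon'v_0\le\varepsilon V(\tau)/8$. The output encloses $V(\tau)$, and
$$\bar P/\underline P\le\frac{1+\varepsilon/4}{1-\varepsilon/4}.$$

Both ratios are at most $1+2\varepsilon/3$, which leaves room for outward rounding. Solving (6) for $m$ and applying Lemma 6 gives the stated costs. $\square$

Neither bound on $m$ depends on how small $\operatorname{Vol}(R)$ is, or on where $R$ lies.

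## 5 Models with Matching Derivatives

We now construct pairs of models that share many derivatives but predict very different probabilities.

### 5.1 Parity Models

A *parity system* has $N$ spins and a list $\mathcal C$ of clauses. Each clause $a$ is a set of two or three spins and carries a sign $s_a\in\{\pm1\}$. Each spin belongs to at most three clauses. For $\boldsymbol\omega\in\{\pm1\}^N$, write $\omega_a=\prod_{i\in a}\omega_i$, and define
$$\operatorname{val}(\mathbf s)=\max_{\boldsymbol\omega}\sum_{a\in\mathcal C}s_a\omega_a .$$
A set of clauses is *even* if it covers every spin an even number of times.

The associated model has one coordinate $u_i$ for each spin and one coordinate $u_a$ for each clause. With $x_i=2u_i-1$ and $p(x)=x(1-x^2)^2$, set
$$g_i=\tfrac12p(x_i),\qquad g_a=\frac{s_a}{24}\,u_a(1-u_a)\prod_{i\in a}x_i^3 .$$

Conditions (M1) and (M2) hold with $d=5$ and $\Delta=3$. For (M3), note that on $[-1,1]$ the derivative $p'(x)=(1-x^2)(1-5x^2)$ lies between $-4/5$ and $1-x^2$. Hence
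$$|\partial_ig_i|\le1-\frac{x_i^2}5,\qquad|\partial_ig_a|\le\frac{x_i^2}{16},\qquad|\partial_ag_a|\le\frac1{24}.$$
Since $3/16<1/5$, all absolute row and column sums are at most 1. The cubic coupling lets the spins expand at the full rate 1 near $x_i=0$.

Choose rational numbers $h\in[\delta/4,\delta/2]$ and $0<\eta\le\delta e^{-\tau}/6$. Let
$$R=\{\,|x_i|\le h\text{ for all spins},\quad\eta\le u_a\le2\eta\text{ for all clauses}\,\}.$$
This box lies in the open cube and has width at most $\delta$.

Let $X(t,r)$ solve $\dot x=p(x)$ with $X(0,r)=r$. Since $p$ is odd, $x_i(t)=\omega_iX(t,r_i)$, where $\omega_i$ and $r_i$ are the sign and modulus of $x_i(0)$. Each clause coordinate follows the logistic flow $\Phi_\theta(u)=ue^\theta/(1-u+ue^\theta)$ for the signed time $s_a\omega_a\theta_a$, where
$$\theta_a=\frac1{24}\int_0^t\prod_{i\in a}X(t',r_i)^3\,dt'\in[0,t].$$

Define $\ell(\theta)=\log\big((\Phi_\theta(2\eta)-\Phi_\theta(\eta))/\eta\big)$. Then $\ell(0)=0$ and $\ell'(\theta)=1-\Phi_\theta(\eta)-\Phi_\theta(2\eta)$. Since $\Phi_\theta(u)\le ue^{|\theta|}$,
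$$\tfrac12\le\ell'(\theta)\le1,\qquad|\ell(\theta)-\theta|\le\tfrac12\qquad\text{for }|\theta|\le\tau.\tag{7}$$

The Jacobian of the full flow is triangular. Integrating out the clause coordinates gives
$$V(t)=\eta^{|\mathcal C|}\int_{[0,h]^N}\mathbb E_{\boldsymbol\omega}\prod_{a\in\mathcal C}e^{\ell(s_a\omega_a\theta_a)}\,d\mu_t,\qquad d\mu_t=\prod_i\partial_rX(t,r_i)\,dr_i .\tag{8}$$
Here $\boldsymbol\omega$ is uniform, and $\mu_t$ is a positive measure of mass $X(t,h)^N\le1$.

**Lemma 8.** *If every nonempty even set has more than $m$ clauses, then $v_0,\dots,v_m$ do not depend on the signs $\mathbf s$.*

*Proof.* For $\theta\ge0$, write $e^{\ell(\pm\theta)}=\alpha(\theta)\pm\beta(\theta)$. Expand the product in (8). Averaging over $\boldsymbol\omega$ leaves only the even sets:
$$V(t)=\eta^{|\mathcal C|}\sum_{\mathcal E\text{ even}}\Big(\prod_{a\in\mathcal E}s_a\Big)\int\prod_{a\in\mathcal E}\beta(\theta_a)\prod_{a\notin\mathcal E}\alpha(\theta_a)\,d\mu_t .\tag{9}$$
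The term $\mathcal E=\emptyset$ does not involve the signs. Since $\beta(\theta_a)=O(t)$, every other term is $O(t^{m+1})$ as $t\downarrow0$. $\square$

The signs do affect the probability once the spin intervals have stretched to unit size. Put $t_0=\log(1/h)$ and $T=\tau-t_0$.

**Lemma 9.** *As $T\to\infty$,*
$$\log V(\tau)=|\mathcal C|\log\eta+\frac T{24}\operatorname{val}(\mathbf s)+N\cdot o(T),$$
*where the $o(T)$ term is uniform over all parity systems and all admissible $h$ and $\eta$.*

*Proof.* Let $W(t)=\sum_as_a\prod_{i\in a}x_i(t)^3$. By (7), the logarithm of the product in (8) is $\frac1{24}\int_0^\tau W+O(N)$. Since $p(x)\le x$ on $[0,1]$, we have $|x_i(t)|\le he^t$, and so $\int_0^{t_0}|W|=O(N)$. It remains to consider $[t_0,\tau]$.

For the upper bound, $W$ is multilinear in the numbers $x_i^3\in[-1,1]$. Thus $W\le\operatorname{val}(\mathbf s)$. Since $\mu_\tau$ has mass at most 1, the upper bound follows.

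For the lower bound, let $Y$ solve $\dot Y=p(Y)$ on $\mathbb R$ with $Y(0)=1/2$. For $0<r\le1/2$,
$$X(t,r)=Y(t-t_r),\qquad t_r=\int_r^{1/2}\frac{dx}{p(x)}=\log\frac1r+O(1).$$
As $t\to\infty$, we have $Y(t)\to1$ and $(\log Y')'=p'(Y)\to0$. Therefore $Y'(t)=e^{-o(t)}$.

Restrict (8) to a maximizing $\boldsymbol\omega$, which has probability $2^{-N}$, and to $r_i\in[h/2,h]$. The interval $[\tau-t_{h/2},\tau-t_h]$ has length at least $\log2$ and lies within $O(1)$ of $T$. Integrating $Y'$ over it gives
$$\mu_\tau([h/2,h]^N)=\big(X(\tau,h)-X(\tau,h/2)\big)^N\ge e^{-N\,o(T)}.$$
On this set, $W(t)\ge\operatorname{val}(\mathbf s)-3N\big(1-Y(t-t_{h/2})^3\big)$. Since $Y\to1$ and $t_{h/2}=t_0+O(1)$,
$$\int_{t_0}^\tau W\ge T\operatorname{val}(\mathbf s)-N\,o(T).\qquad\square$$

### 5.2 Lower Bounds

We use two published results.

- **Gallager [11, Chapter 2].** There is $\gamma>0$ such that, for every sufficiently large $M$ divisible by 4, some binary $(3M/4)\times M$ matrix has three ones in each column, four ones in each row, and no nonzero kernel vector over $\mathbb F_2$ of weight at most $\gamma M$.
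- **Berman and Karpinski [5].** There is a constant greater than 1 such that approximating the maximum cut value of a 3-regular graph within that factor is NP-hard.

**Theorem 10.** *There are absolute constants $C,\gamma'>0$ such that the following hold for $(5,3,1)$-models, for every fixed $\tau>0$ and $\delta\in(0,1]$, and for boxes of width at most $\delta$.*

*(a) For all large $n$, there are a box and two models with the same $v_0,\dots,v_m$, where $m=\Omega(\log n)$, whose values $V(\tau)$ differ by a factor of at least $e^{\sqrt n}$. The implied constant depends on $\delta$ and $\tau$.*

*(b) If $\delta(e^\tau-1)\ge C$, the same holds with $m\ge\gamma'n$ and a factor of at least $e^n$.*

*(c) If $\delta(e^\tau-1)\ge C$, approximating $V(\tau)$ within a factor $e^n$ is NP-hard.*

*Proof.* We can always increase the dimension by adding coordinates with zero velocity and interval $[\eta,2\eta]$. This multiplies $V$ by a constant.

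(a) Take the $N$ edges of a cycle as clauses. The only nonempty even set is the whole cycle. Compare the system with all signs positive to the system with exactly one negative sign. By Lemma 8, their derivatives agree through order $N-1$. By (9), their probabilities are $\eta^N(I_0\pm I_1)$, where
$$I_0=\int\prod_a\alpha(\theta_a)\,d\mu_\tau\le e^{\tau N},\qquad I_1=\int\prod_a\beta(\theta_a)\,d\mu_\tau .$$
By (7), $\beta$ is strictly increasing on $[0,\tau]$, with $\beta(0)=0$. Restricting to $r_i\ge h/2$ gives
$$I_1\ge\Big[\beta\big(\tau(h/2)^6/24\big)\big(X(\tau,h)-X(\tau,h/2)\big)\Big]^N .$$
The ratio of the two probabilities is therefore at least $1+e^{-C_1N}$, for some $C_1>0$ independent of $N$.

Set $N=\lfloor(\log n)/(3C_1)\rfloor$, and take $\lfloor n/(2N)\rfloor$ disjoint copies of each system. Volume functions multiply, so the derivatives still agree through order $N-1$. For large $n$, the ratio is at least
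$$(1+n^{-1/3})^{\lfloor n/(2N)\rfloor}\ge e^{\sqrt n}.$$

(b) Take Gallager's matrix with $M=4\lfloor n/13\rfloor$. Read its rows as spins and its columns as clauses. Split each spin into two copies, give each copy two of the four clauses, and add a clause joining the copies. The result is a parity system with $N=3M/2$ and $|\mathcal C|=7M/4$. Its model has dimension $13M/4\le n$.

The original clauses in any even set form a kernel vector of the matrix. The joining clauses are disjoint, so they alone cannot form a nonempty even set. Thus every nonempty even set has more than $\gamma M$ clauses. By Lemma 8, the derivatives through order $\lfloor\gamma M\rfloor$ are independent of the signs.

There are at most $2^N=2^{6|\mathcal C|/7}$ sign patterns of the form $(\omega_a)_{a\in\mathcal C}$. A Hamming ball of radius $|\mathcal C|/100$ contains at most $2^{0.081|\mathcal C|}$ patterns. Since $6/7+0.081<1$, some $\mathbf s$ lies outside all the balls around these patterns. It satisfies $\operatorname{val}(\mathbf s)\le0.98|\mathcal C|$, whereas the all-positive pattern has value $|\mathcal C|$.

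By Lemma 9, the two log-probabilities differ by at least
$$T|\mathcal C|/1200-N\,o(T).$$
This is at least $3N\ge n$ once $T$ exceeds an absolute constant. Since $T=\log(he^\tau)\ge\log(C/4)$, a large enough $C$ ensures this.

(c) Given a 3-regular graph on $N$ vertices, take its edges as clauses, all with negative sign. Then $n=5N/2$ and $\operatorname{val}(\mathbf s)=2\operatorname{maxcut}-3N/2$. By Lemma 9, an estimate of $V(\tau)$ within a factor $e^n$ determines the maximum cut up to an additive error
$$\frac{12}{T}\big(n+N\,o(T)\big).$$
The maximum cut is at least $3N/4$, so the relative error tends to zero as $T\to\infty$, uniformly over graphs. For a large enough absolute $C$, it is below the Berman–Karpinski constant. $\square$

Parts (a) and (b) use no complexity assumption. Part (c) also covers methods that use further information about the model, such as the remainder bounds and flowpipes of [1].

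## 6 Choosing an Expansion Degree

Restoring $L$ gives the answer to Problem 1.

**Theorem 11.** *Let $d\ge5$ and $\Delta\ge3$. There are a constant $c=c(d,\Delta)>0$ and an absolute constant $C$ such that the following hold for all fixed $L,\tau>0$ and $\delta\in(0,1]$, for $(d,\Delta,L)$-models and boxes of width at most $\delta$.*

1. *If $\tau\le L^{-1}\log(1+c/\delta)$, then $m^\star(n)=\Theta(\log n)$. An $\varepsilon$-certificate is computable in deterministic time polynomial in the input size and $1/\varepsilon$.*
2. *If $\tau\ge L^{-1}\log(1+C/\delta)$, then $m^\star(n)=\Theta(n)$. Approximating the probability within a factor $e^n$ is NP-hard.*

*The two thresholds differ by at most $L^{-1}\log(C/c)$, uniformly in $\delta$.*

*Proof.* The output of Algorithm 1 depends on the model only through $v_0,\dots,v_m$. With $\varepsilon=1$, two models that share these numbers have probabilities within a factor of two. Theorem 7 therefore gives both upper bounds on $m^\star$, since $k\le n$, and also the algorithm. Theorem 10 gives the lower bounds and the hardness. Finally, $(1+C/\delta)/(1+c/\delta)\le C/c$. $\square$

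The threshold is the time at which Grönwall's inequality first allows a box of width $\delta$ to stretch to unit size.

**Remark 1.** The Taylor polynomial of $V$ itself does not achieve these bounds. Take $\hat f_i=-u_i(1-u_i)$ and $R=[0,1/2]^n$. Then
$$V(t)=(1+e^{-t})^{-n}=v_0\big(1+\tanh(t/2)\big)^n .$$
This function has poles at $\pm\pi\sqrt{-1}$, so its Taylor series diverges for $\tau>\pi$. Boxes inside the open cube also give poles. Consequently, the infinite radius of convergence asserted in Theorem 2 of [1] does not hold as stated. Nothing above relies on it.

Even for small $\tau>0$, this example requires Taylor degree of order $n$. For $|t|\le1$ we have $|V(t)|\le v_0e^{n|t|}$. If $1\le m=o(n)$, Cauchy's estimate on $|t|=m/n$ bounds the degree-$m$ Taylor polynomial at $\tau$ by
$$(m+1)(e\tau n/m)^mv_0=e^{o(n)}v_0,$$
whereas $V(\tau)=e^{\Omega(n)}v_0$.

## 7 Discussion

The experiments in [1] suggest that rarity does not degrade the volume method. Theorem 7 establishes a precise form of this for sparse models, since its bounds on the expansion degree do not involve the probability. Rarity in every coordinate even extends the logarithmic regime. For example, suppose the initial coordinates are independent Gaussians, and the event requires each coordinate to lie at least $a$ initial standard deviations above its initial mean. The transformed box has width at most $e^{-a^2/2}$. Logarithmically many derivatives then suffice until time $(a^2/2-O(1))/L$.

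Theorem 7(b) covers a different practical situation, in which the event concerns a few components of a large network. There, at any fixed horizon, the operation count is independent of the size of the network.

**Limitations.** Theorem 11 does not determine $m^\star$ inside the bounded window between its two thresholds. Its lower bounds are worst-case statements, and a particular model may remain easy for much longer. The constants are large: our bound on $m$ grows exponentially in $L\tau$ in logarithmic mode and doubly exponentially in direct mode. These factors enter the exponent of the running time, and we have not tested Algorithm 1 numerically. Finally, $L$ is measured in the transformed coordinates, and the certificates concern the learned model without accounting for learning error.

## 8 Conclusion

For sparse Lipschitz polynomial models with $d\ge5$ and $\Delta\ge3$, the worst-case expansion degree changes from logarithmic to linear in the dimension near time $L^{-1}\log(1/\delta)$. Across the same bounded window, relative-error certification changes from polynomial-time to NP-hard. Events on a fixed number of coordinates admit dimension-independent certificates at every fixed horizon.
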